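\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}

\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\large\textsc{The Price of an Unknown Flow in Pointwise and Uniform Estimation of the Jump Rate of Piecewise-Deterministic Markov Processes}}
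\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent\rule{\textwidth}{0.4pt}

\textbf{Abstract}\\
The usual non-parametric estimators of the jump rate of a piecewise-deterministic Markov process (PDMP) require its deterministic flow. We determine what is lost when the flow is unknown and only $n$ post-jump locations and inter-jumping times are observed. Consider a process in dimension $d$ with a Lipschitz flow, an $\alpha$-H\"older vector field and a $\beta$-H\"older jump rate, where $\beta\leq\max(1,\alpha)$. Under a recurrence and minorization condition on the post-jump locations, the minimax rate in uniform norm on a cube is $(\log n/n)^{\beta/(2\beta+d+1/(\alpha+1))}$ when $d\geq2$. The same rate holds up to a logarithmic factor at a point, and when $d=1$. An unknown flow thus costs the fraction $1/(\alpha+1)$ of a dimension. The flow need not be identifiable, and one estimator attains the rate for all such $(\alpha,\beta)$ below a given bound. It rests on a new formula for the jump rate, which involves two candidate flows and is accurate as soon as one of them is. For a class of one-dimensional growth-fragmentation processes, with $\beta\leq\alpha+1$, we also obtain the minimax rate up to a logarithmic factor. There the flow has no polynomial cost if and only if $\beta\geq\frac12+\frac1{2(\alpha+1)}$.

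\textbf{Keywords}\\
Piecewise-deterministic Markov process; Growth-fragmentation model; Jump rate; Unknown flow; Minimax rate; Structural adaptation; Nilpotent group

\noindent\rule{\textwidth}{0.4pt}
}

\section{Introduction}

\subsection{Piecewise-deterministic Markov processes}

A piecewise-deterministic Markov process (PDMP) in the sense of Davis \cite{D84} follows a differential equation and jumps at random times. On $\R^d$ it is specified by three local characteristics:
\begin{itemize}
\item a continuous flow $(\Phi_t)_{t\in\R}$, with $\Phi_{t+u}=\Phi_t\circ\Phi_u$ and vector field $\Delta$;
\item a jump rate $\lambda:\R^d\to\R_+$;
\item a transition kernel $Q(\ud y|x)$.
\end{itemize}
We denote by $Z_i$ the post-jump locations and by $S_i$ the inter-jumping times, which are assumed finite, and we set $\calF_i=\sigma(Z_0,S_1,Z_1,\dots,S_i,Z_i)$. Then
\begin{equation}\label{eq:hazard}
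\P(S_{i+1}>t\,|\,\calF_i)=\exp\Big(-\int_0^t a(Z_i,u)\,\ud u\Big),\qquad a(\xi,t)=\lambda(\Phi_t(\xi)).
\end{equation}
The pre-jump location is $Z_{i+1}^-=\Phi_{S_{i+1}}(Z_i)$, and $Z_{i+1}$ is drawn from $Q(\cdot|Z_{i+1}^-)$. The sequence $(Z_i)$ is a Markov chain, whose kernel is denoted by $P$.

\subsection{A canonical example: cell growth and division}

In size-structured models of bacteria \cite{AD25,DHKR15}, the logarithm of the size of a cell follows $\Phi_t(x)=x+\theta t$, and $\lambda$ is the division rate. The $Z_i$ are the log-sizes at birth and the $S_i$ are the generation times. If $\theta$ is known, every cell born below $x$ carries information on $\lambda(x)$, since $\lambda(x)=a(x-\theta\tau,\tau)$ for all $\tau\geq0$.

Now suppose that $\theta$ is only known to be one of two values $\theta_1,\theta_2$. In both cases,
\begin{equation}\label{eq:toy}
\lambda(x)=a(x-\theta_1\tau,\tau)+a(x-\theta_2\tau,\tau)-a(x-\theta_1\tau-\theta_2\tau,2\tau),
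\end{equation}
because the third term cancels the wrong one of the first two. One can therefore still average over $\tau$, without deciding which growth rate is correct. Our method extends \eqref{eq:toy} to non-linear flows that do not commute.

\subsection{Goal: estimation of the jump rate without the flow}

Aza\"is and Denis \cite{AD25} sort the direct estimators of $\lambda$ into two families.
\begin{itemize}
\item The first family transports the data along the flow and then smooths in space. It was developed for $d=1$. For a $\beta$-H\"older jump rate, smoothing in $d$ variables corresponds to the rate $n^{-\beta/(2\beta+d)}$.
\item The second family estimates $a$ by smoothing in space and time, and only then uses the flow to choose where to evaluate it. Balancing bias and variance gives the slower rate $n^{-\beta/(2\beta+d+1)}$.
\end{itemize}
Their comparison takes the flow as known, although it has to be fitted in their application to real data. Without the flow the first family is unavailable, whereas the second can still be used near $t=0$, since $\lambda=a(\cdot,0)$. Is the extra dimension of smoothing then necessary?

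We answer this question for the data $Z_0,S_1,Z_1,\dots,S_n,Z_n$, with $\Phi$ and $Q$ unknown. Pre-jump locations are not observed. This is the situation when a system is inspected only just after each event. One cannot in general begin by estimating the flow. For instance, if $\lambda$ is constant and $Q(\cdot|x)$ does not depend on $x$, all flows give the same law to the data.

\subsection{A commented state of the art}

\paragraph{Juditsky, Lepski and Tsybakov (2009)} The closest rate in the literature concerns composite functions in Gaussian white noise \cite{JLT09}. When $d=1$ and $\Delta>0$, the hazard has the form $a(\xi,t)=\Lambda(H(\xi)-t)$, with outer smoothness $\beta$ and inner smoothness $\alpha+1$. For such bivariate functions, \cite{JLT09} gives a lower bound in uniform norm with the exponent that we find for $d=1$, and attains it when $\alpha>0$ and $2\beta-1\leq\alpha+1\leq2$. Our lower bound is in the same spirit. The selection rules of \cite{JLT09} and of Goldenshluger and Lepski \cite{GL09} compare estimators indexed by pairs of candidate structures. We borrow this idea. These rules require commuting smoothing operators, however, and averages along two non-linear flows do not commute in general.

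\paragraph{Fujii (2013), Krell (2016), Krell and Schmisser (2021)} These papers \cite{F13,K16,KS21} form the first family above, and treat monotone flows in dimension 1. The estimator of \cite{KS21} is adaptive, and minimax in quadratic loss up to a logarithmic factor. In each case the path between jumps is known or observed. The same is true of the marker in the multivariate hazard model of Nielsen and Linton \cite{NL95}.

\paragraph{Aza\"is, Dufour and G\'egout-Petit (2014)} The paper \cite{ADGP14} estimates the conditional density of the inter-jumping times. It points out that Aalen's multiplicative intensity model \cite{A78} does not apply directly to PDMPs. The same obstacle arises here, and we remove it by a predictable choice of weights.

\paragraph{Aza\"is and Muller-Gueudin (2016)} The second family comes from \cite{AM16}. A kernel estimator of $a$ is built in any dimension. The known flow is used to select the best pair $(\xi,t)$ among those with $\Phi_t(\xi)=x$.

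\paragraph{Aza\"is and Denis (2025)} The paper \cite{AD25} compares both families in dimension 1 through their asymptotic variances. It suggests that the formula chosen to express $\lambda$ matters more than the smoothing technique. Aggregation of estimators, formulas for higher dimensions and the multiplicative intensity approach are left for future work.

\subsection{Contribution}

Suppose that the flow is Lipschitz, that $\Delta$ is $\alpha$-H\"older and that $\lambda$ is $\beta$-H\"older, with $\beta\leq\max(1,\alpha)$. Under a recurrence and minorization condition, we prove in Section~\ref{s:main} that the problem has effective dimension
$$d_\alpha=d+\frac{1}{\alpha+1}$$
for pointwise and uniform losses. Theorem~\ref{thm:upper} gives an adaptive estimator and Theorem~\ref{thm:lower} gives the lower bound. They match up to a constant for the uniform loss when $d\geq2$, and up to a logarithmic factor otherwise. The two families of \cite{AD25} correspond to the ends $\alpha=0$ and $\alpha=\infty$ of this scale. The main new tool is the extension of \eqref{eq:toy}, which comes from an identity in the group ring of a nilpotent group.

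Section~\ref{s:gf} treats one-dimensional processes that grow and jump downwards. Some of their jumps reveal the flow. For $\beta\leq\alpha+1$, and under a positivity and a moment condition, Theorem~\ref{thm:gf} gives the resulting minimax exponent, which has three regimes. Section~\ref{s:conclusion} discusses the results and their limits. The proofs are in Appendices~\ref{app:main} and \ref{app:gf}.

\section{Minimax rates in any dimension}\label{s:main}

\subsection{Model assumptions}

For $\gamma>0$, let $j$ be the largest integer strictly below $\gamma$. For a function $f$ on a convex set, $[f]_\gamma$ is the largest $(\gamma-j)$-H\"older constant of its partial derivatives of order $j$. The norm $\|f\|_\gamma$ is the maximum of $[f]_\gamma$ and of the uniform norms of the derivatives of orders $0,\dots,j$. We let $\|f\|_0$ be the uniform norm. Vector fields are treated coordinatewise.

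We fix a bounded open cube $U\subset\R^d$, a closed cube $D\subset U$ with non-empty interior, constants $L\geq2$ and $0<c_0\leq\min(1,1/|U|)$, and an integer $n_0\geq1$. These are the \emph{model constants}.

\begin{assumptions}\label{ass:local}
The flow and the jump rate satisfy the following conditions, where $\alpha\geq0$ and $\beta>0$.
\begin{itemize}
\item While they are in $U$, the trajectories of the flow solve $\dot x=\Delta(x)$ in integral form, and $\|\Delta\|_\alpha\leq L$ on $U$.
\item If $\alpha<1$, then $\Phi_t$ is $L$-Lipschitz on $U$ for $|t|\leq1/L$.
\item $\|\lambda\|_\beta\leq L$ on $U$.
\end{itemize}
\end{assumptions}

For $\alpha\geq1$, the local Lipschitz property that we need follows from the first condition. The vector field may vanish.

\begin{assumptions}\label{ass:rec}
There is a Borel set $\calA$ with the following properties.
\begin{itemize}
\item For all $z\in\calA$, $P^{n_0}(\ud y|z)\geq c_0\I_U(y)\,\ud y$.
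\item For all integers $j\geq0$ and $l\geq1$,
$$\P\big(\#\{i:\ j\leq i<j+l,\ Z_i\in\calA\}<c_0l\big)\leq\frac1{c_0l}.$$
\end{itemize}
\end{assumptions}

No smoothness of $Q$ or of an invariant density is required. Let $\calP(\alpha,\beta)$ be the class of PDMPs, together with their initial laws, that satisfy Assumptions~\ref{ass:local} and \ref{ass:rec}. For a class $\calP$ and $x\in D$, the minimax risks are
$$\calR_n(x,\calP)=\inf_{\widehat\lambda}\sup_{\calP}\E\big|\widehat\lambda(x)-\lambda(x)\big|,\qquad
\calR_n(D,\calP)=\inf_{\widehat\lambda}\sup_{\calP}\E\sup_{D}\big|\widehat\lambda-\lambda\big|,$$
where $\widehat\lambda$ ranges over $\calF_n$-measurable estimators. Clearly $\calR_n(x,\calP)\leq\calR_n(D,\calP)$.

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let $k\geq1$ be an integer. There is an estimator $\widehat\lambda_n$, constructed from the data, $k$ and the model constants only, with the following property. For all $0\leq\alpha\leq k$ and $0<\beta\leq\max(1,\alpha)$, there is $C$ such that, for all $n\geq2$,
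$$\sup_{\calP(\alpha,\beta)}\E\sup_{D}\big|\widehat\lambda_n-\lambda\big|\leq C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d_\alpha)}.$$
\end{theorem}
\begin{proof}
The argument is outlined in Subsection~\ref{ss:sketch} and given in Appendices~\ref{app:formula}--\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha\geq0$, $\beta>0$ and $x\in D$. There is $c>0$ such that, for $n$ large enough,
$$\calR_n(x,\calP(\alpha,\beta))\geq c\,n^{-\beta/(2\beta+d_\alpha)}$$
and, if $d\geq2$,
$$\calR_n(D,\calP(\alpha,\beta))\geq c\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d_\alpha)}.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
For $\alpha=0$, the exponent obtained by smoothing in space and time cannot be improved. For every $\alpha>0$ and $\beta\leq\max(1,\alpha)$, it can. If the flow is known, the rate $(\log n/n)^{\beta/(2\beta+d)}$ is attainable in this range (Remark~\ref{rem:known}). If the vector field is unknown but has bounded derivatives of a high enough order, Theorem~\ref{thm:upper} comes within any prescribed factor $n^\eta$, $\eta>0$, of that rate.
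\end{remark}

\subsection{Sketch of the proof}\label{ss:sketch}

Throughout the paper, $s=\alpha+1$. To estimate $\lambda(x)$ with bias $h^\beta$, one averages $a$ over a tube of width $h$ around the curve $t\mapsto(\Phi_{-t}(x),t)$. Up to time $r$, this curve is determined within $O(r^s)$ by the Taylor polynomial of $\Delta$ at $x$. Finitely many parameters therefore describe the tube up to time $r=h^{1/s}$. The stochastic error is then of order $(nrh^d)^{-1/2}$, which explains the value of $d_\alpha$. The lower bound shows that longer tubes do not help: a change of coordinates supported in a ball of radius $r$ moves a bump of $\lambda$ by $h$, and it affects only the inter-jumping times that start in this ball.

The Taylor polynomial is unknown and may be impossible to estimate. For each pair $(p_1,p_2)$ of polynomial vector fields, we build a formula
$$\lambda(\xi)\approx\sum_l c_l\,a\big(W_{l,\tau}(\xi),m_l\tau\big),\qquad 0\leq\tau\leq r,$$
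that is accurate if $p_1$ or $p_2$ is the Taylor polynomial. The maps $W_{l,\tau}$ are compositions of the two candidate flows. The integers $c_l$ and $m_l\geq1$ are universal. Since every $m_l$ is positive, averaging over $\tau$ spreads each term over a time interval of length at least $r$, which keeps the variance small.

Estimating the right-hand sides gives an array indexed by $(p_1,p_2)$. One unknown row and the corresponding column are accurate. The row whose entries vary least meets the accurate column, so all its entries are accurate too.

When $\beta>1$, a displacement of size $h$ may create a bias of order $h$ instead of $h^\beta$. We therefore combine transport along the flow with extrapolation in time, in such a way that their two errors multiply. The resulting formula is applied separately at each spatial scale.

\section{Growth-fragmentation processes}\label{s:gf}

\subsection{Model assumptions}

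The proof of Theorem~\ref{thm:lower} uses a kernel $Q$ that forgets the pre-jump location. In the models of \cite{AD25} all jumps go downwards, so a high post-jump location certifies a high pre-jump location. We now measure the value of this information.

\begin{assumptions}\label{ass:gf}
The dimension is $d=1$, $U=(u_0,u_1)$, and the following conditions hold.
\begin{itemize}
\item $\Delta\geq1/L$ on $U$, and $Q((-\infty,x)|x)=1$ for all $x$.
\item For all $z\in U$, $P([u_1,\infty)|z)\geq c_0$ and $\E[e^{c_0S_1}|Z_0=z]\leq1/c_0$.
\end{itemize}
\end{assumptions}

Let $\calG(\alpha,\beta)$ be the subclass of $\calP(\alpha,\beta)$ that satisfies Assumptions~\ref{ass:gf}.

\begin{remark}
The TCP process has $\Delta=1$, $\lambda(x)=x$ and $Q(\cdot|x)=\delta_{\kappa x}$ on $(0,\infty)$, with $0<\kappa<1$. Started from a fixed point, it belongs to this class for $u_0>0$ and suitable model constants. Indeed, $Z_{i+1}^2=\kappa^2(Z_i^2+2\mathbf{e}_i)$ with independent standard exponential variables $\mathbf{e}_i$. A sum of $l$ consecutive $Z_i^2$ has mean and variance $O(l)$. Assumptions~\ref{ass:rec} therefore hold with $\calA=[0,z_0]$, where $z_0$ is large and $\kappa^{n_0}z_0<u_0$. The other conditions are immediate.
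\end{remark}

\subsection{Three regimes}

\begin{theorem}\label{thm:gf}
Let $\alpha\geq0$ and $0<\beta\leq\alpha+1$, and let $c_0$ be smaller than a constant depending only on $U$. Set
$$d_{\alpha,\beta}=1+\Big(\frac1{\alpha+1}-(2\beta-1)_+\Big)_+.$$
There are $c,C>0$ such that, for $x\in D$ and $n$ large enough,
$$c\,n^{-\beta/(2\beta+d_{\alpha,\beta})}\leq\calR_n(x,\calG(\alpha,\beta))\leq\calR_n(D,\calG(\alpha,\beta))\leq C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d_{\alpha,\beta})}.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gf}.
\end{proof}

Up to logarithmic factors, the rates are as follows.
\begin{center}
\begin{tabular}{c|c|c}
Smoothness of $\lambda$ & Minimax rate & Cost of the unknown flow\\ \hline
$\beta\leq\frac12$ & $n^{-\beta/(2\beta+1+1/s)}$ & as in Section~\ref{s:main}\\[2pt]
$\frac12<\beta<\frac12+\frac1{2s}$ & $n^{-\beta/(2+1/s)}$ & smaller, still polynomial\\[2pt]
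$\frac12+\frac1{2s}\leq\beta\leq s$ & $n^{-\beta/(2\beta+1)}$ & none
\end{tabular}
\end{center}
The last line contains the case $\beta=1$ for every $\alpha\geq0$. Within this class, a Lipschitz division rate can thus be estimated with the classical exponent from birth sizes and generation times alone, without a parametric model for growth.

\section{Concluding remarks}\label{s:conclusion}

The difference in rate between the two strategies compared in \cite{AD25} reflects what is known about the flow. The extra smoothing in time is unavoidable in the worst case for an unknown Lipschitz flow, and each additional degree of regularity of the vector field removes part of it. The gain comes from aggregating a family of formulas for the jump rate, and it is available in every dimension.

Several questions remain. We do not determine the rate over $\calP(\alpha,\beta)$ when $\beta>\max(1,\alpha)$, in which case the hazard $a$ can be rougher than $\lambda$. A logarithmic gap remains for the pointwise risk and in dimension 1. The estimator of Theorem~\ref{thm:upper} uses the model constants, and that of Theorem~\ref{thm:gf} also uses $(\alpha,\beta)$. Finally, our construction makes no attempt to keep the formulas short, and we make no claim about its numerical performance.

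\appendix

\section{Proof of the main results}\label{app:main}

The letters $c,C$ denote positive constants that may depend on the model constants and on $k,\alpha,\beta$. Those entering the definition of $\widehat\lambda_n$ do not depend on $(\alpha,\beta)$. Estimators are truncated to $[0,L]$, so we may assume that $n$ is large.

Fix a closed cube $D'\subset U$ containing $D$ in its interior. Since the speed of the flow is bounded in $U$, there is $t_0\in(0,1/L]$, depending only on the model constants, such that $\Phi_t(D')\subset U$ for $|t|\leq t_0$. If $\alpha\geq1$, the variational equations and Gronwall's lemma give $\|\Phi\|_\alpha\leq C$ on $D'\times[-t_0,t_0]$, jointly in space and time. If $\alpha<1$, then $\Phi$ is Lipschitz there by assumption. Hence, when $\beta\leq\max(1,\alpha)$,
\begin{equation}\label{eq:areg}
0\leq a\leq L\quad\text{and}\quad\|a\|_\beta\leq C\qquad\text{on }D'\times[-t_0,t_0].
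\end{equation}
In Appendices~\ref{app:formula} and \ref{app:upper}, $(\alpha,\beta)$ is as in Theorem~\ref{thm:upper}. In particular, $\beta\leq k$.

\subsection{A formula with two candidate flows}\label{app:formula}

\subsubsection{An identity in a group ring}

For a group $G$, let $G_1=G$ and $G_{j+1}=[G,G_j]$. Given a homomorphism $\deg:G\to\Z$, let $\calS(G)$ be the set of elements of the group ring $\Z[G]$ of the form $1+\sum_gc_gg$, where the sum is finite and involves only elements with $\deg g>0$. This set is closed under multiplication. The next lemma is a version of the classical Ore condition for group rings (see \cite{P77}) that keeps track of the degree.

\begin{lemma}\label{lem:ore}
Let $G$ be nilpotent, $u\in\Z[G]$, and $y\in G$ with $\deg y>0$. There is $v\in\calS(G)$ such that $vu\in\Z[G](1-y)$.
\end{lemma}
\begin{proof}
We use induction on the nilpotency class $q$. If $G$ is abelian, take $v=1-y$. Let $q\geq2$, and let $N$ be the subgroup generated by $y$ and $G_2$. As $G_2$ is central modulo $G_3$, we have $N_2\subset G_3$. Thus $N_j\subset G_{j+1}$ for $j\geq2$, and $N$ has class at most $q-1$.

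Write $u=\sum_{i=1}^Ic_ig_i$. The elements $y_i=g_iyg_i^{-1}$ lie in $N$ and have positive degree. Set $v^{(0)}=1$. The induction hypothesis in $N$ gives successively $v_i\in\calS(N)$ such that $v^{(i)}=v_iv^{(i-1)}\in\Z[N](1-y_i)$. Then $v=v^{(I)}$ lies in $\calS(N)$ and in all these left ideals, say $v=v_i'(1-y_i)$. Consequently
$$vu=\sum_ic_iv_i'(1-y_i)g_i=\Big(\sum_ic_iv_i'g_i\Big)(1-y).\qedhere$$
\end{proof}

Let $\Gamma$ be the free group on three generators $A,B_1,B_2$, each of degree 1. The quotient $G=\Gamma/\Gamma_{2k}$ is nilpotent and inherits the degree. Put
$$Y_i=(1-A)^k(1-B_i),\qquad i=1,2.$$
Lemma~\ref{lem:ore} gives $v_0Y_1=u_1(1-B_2)$, and then $v_ju_j=u_{j+1}(1-A)$ for $1\leq j\leq k$, with $v_j\in\calS(G)$ and $u_j\in\Z[G]$. Hence $v_k\cdots v_0Y_1=u_{k+1}Y_2$, and this element belongs to $\calS(G)$. Lifting to $\Z[\Gamma]$, we obtain
\begin{equation}\label{eq:theta}
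\Theta=1-\sum_lc_lg_l=V_1Y_1+R_1=V_2Y_2+R_2,\qquad m_l:=\deg g_l\geq1.
\end{equation}
Here $V_i\in\Z[\Gamma]$, and $R_i$ is a finite integer combination of differences $g-g'$ with $g^{-1}g'\in\Gamma_{2k}$. These objects depend only on $k$ and are now fixed.

\subsubsection{Action on the hazard}

For $x\in D$, let $\calV_x$ be the set of polynomial vector fields of degree less than $k$ whose coefficients, in powers of $\xi-x$, belong to $[-L,L]\cap n^{-k}\Z$. Its cardinality is polynomial in $n$. We multiply these fields by a fixed smooth compactly supported function equal to 1 on $U$. Their flows $\Psi^p_t$ are then globally defined, and their derivatives of each order are bounded for $|t|\leq1$, uniformly in $p$, $x$ and $n$.

Let $p^*\in\calV_x$ be the Taylor polynomial of $\Delta$ at $x$, made of the terms of degree less than $\alpha$, with coefficients rounded towards zero. If $\alpha=0$, then $p^*=0$.

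Given $p_1,p_2\in\calV_x$ and $\tau\in[0,1]$, let $\Gamma$ act on the right on $\R^d\times\R$ by
$$(\xi,t)\cdot A=(\xi,t+\tau),\qquad(\xi,t)\cdot B_i=(\Psi^{p_i}_{-\tau}(\xi),t+\tau).$$
Every $g\in\Gamma$ acts as $(\xi,t)\cdot g=(W_{g,\tau}(\xi),t+\tau\deg g)$, for a diffeomorphism $W_{g,\tau}$. The rule $(gf)(z)=f(z\cdot g)$ defines a representation of $\Z[\Gamma]$ on functions. In particular,
\begin{equation}\label{eq:thetaa}
(\Theta a)(\xi,0)=\lambda(\xi)-\sum_lc_l\,a(W_{g_l,\tau}(\xi),m_l\tau).
\end{equation}

If $f=\id+\tau^iu$ and $f'=\id+\tau^jv$, where $u$, $v$ and all their derivatives are bounded, then
$$f\circ f'-f'\circ f=\tau^i(u\circ f'-u)-\tau^j(v\circ f-v)=O(\tau^{i+j}),$$
and the same holds for all derivatives. By induction on $j$, we get $W_{g,\tau}=\id+O(\tau^j)$ for each $g\in\Gamma_j$. Thus the differences $g-g'$ that occur in $R_i$ satisfy
\begin{equation}\label{eq:comm}
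\deg g=\deg g',\qquad\|W_{g,\tau}-W_{g',\tau}\|_k\leq C\tau^{2k}.
\end{equation}

Below, $0\leq\tau\leq r$ and $|\xi-x|\leq2r$. Only finitely many words occur and all speeds are bounded. Every point at which $a$ or $\Phi$ is evaluated therefore lies within $Cr$ of $(x,0)$. We fix $\bar r\in(0,1]$, independent of $(\alpha,\beta)$, such that this neighborhood lies in $D'\times[-t_0,t_0]$ whenever $r\leq\bar r$.

\begin{lemma}\label{lem:robust}
Let $1/n\leq r\leq\bar r$ and $0\leq\tau\leq r$, and suppose that $p_1=p^*$ or $p_2=p^*$. On the ball $|\xi-x|\leq2r$, the function $f=(\Theta a)(\cdot,0)$ satisfies $\|f\|_\beta\leq C$. Moreover:
\begin{itemize}
\item if $\beta\leq1$, then $|f|\leq Cr^{s\beta}$;
\item if $\beta>1$, then $|f|\leq Cr^{\beta-1+s}$ and $[f]_{\beta-1}\leq Cr^s$.
\end{itemize}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:areg} and \eqref{eq:thetaa}. Let $p_i=p^*$, write $\Psi=\Psi^{p^*}$, and set $e(\xi)=\Phi_\tau(\Psi_{-\tau}(\xi))-\xi$. By the group property of $\Phi$,
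\begin{equation}\label{eq:B}
(B_ia)(\xi,t)=a(\xi+e(\xi),t).
\end{equation}
The important point is that $e$ does not depend on $t$.

$\bullet$ \textbf{Case $\beta\leq1$.} Since $n^{-k}\leq r^\alpha$, we have $|\Delta-p^*|\leq Cr^\alpha$ within distance $Cr$ of $x$. We compare the two flows started at $\Psi_{-\tau}(\xi)$ by Gronwall's lemma, using the Lipschitz constant of $p^*$. This gives $|e|\leq Cr^s$. By \eqref{eq:areg} and \eqref{eq:B}, $|V_iY_ia|\leq Cr^{s\beta}$. By \eqref{eq:comm}, $|R_ia|\leq Cr^{2k\beta}$. As $2k\geq s$, the claim follows from \eqref{eq:theta}.

$\bullet$ \textbf{Case $1<\beta\leq\alpha$.} Let $\gamma=\beta-1$. We write $F=O_\gamma(\varepsilon)$ if the rescaled function $u\mapsto F(x+ru)$ has $\|\cdot\|_\gamma$-norm at most $C\varepsilon$ on the ball of constant radius where it is used. Such bounds multiply. They are preserved by composition on the right with a map that moves points by $O(r)$ and is bounded in $\|\cdot\|_{\max(\gamma,1)}$. Time arguments are treated as parameters of size $O(r)$.

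Differentiating $u\mapsto\Phi_u(\Psi_{-u}(\xi))$ and using $\Delta\circ\Phi_u=(\nabla\Phi_u)\Delta$, we find
$$e(\xi)=\int_0^\tau\big[(\nabla\Phi_u)(\Delta-p^*)\big](\Psi_{-u}(\xi))\,\ud u.$$
Taylor's formula gives $\Delta-p^*=O_\gamma(r^\alpha)$, and $\nabla\Phi_u=O_\gamma(1)$ because $\gamma\leq\alpha-1$. Hence $e=O_\gamma(r^s)$.

The gradient $\nabla_\xi a$ is bounded in $\|\cdot\|_\gamma$, jointly in $(\xi,t)$. Its Taylor polynomial at $(x,0)$ of degree less than $\gamma$ is annihilated by $(1-A)^k$, which is a difference of order $k>\gamma$ in time. The Taylor remainder is $O_\gamma(r^\gamma)$, and therefore so is $(1-A)^k\nabla_\xi a$. By \eqref{eq:B},
$$(Y_ia)(\xi,t)=-\int_0^1\big[(1-A)^k\nabla_\xi a\big](\xi+ve(\xi),t)\cdot e(\xi)\,\ud v.$$
The maps $\id+ve$ are convex combinations of $\id$ and $\Phi_\tau\circ\Psi_{-\tau}$, so they are bounded in $\|\cdot\|_\alpha$. It follows that $Y_ia$, and then $V_iY_ia$, are $O_\gamma(r^{\gamma+s})$.

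Finally, for a pair $W=W_{g,\tau}$, $W'=W_{g',\tau}$ as in \eqref{eq:comm},
$$a(W,t)-a(W',t)=\int_0^1\nabla_\xi a(W'+v(W-W'),t)\cdot(W-W')\,\ud v=O_\gamma(r^{2k}).$$
As $2k\geq\beta+\alpha=\gamma+s$, we conclude that $f=O_\gamma(r^{\gamma+s})$. Undoing the scaling gives both bounds.
\end{proof}

\subsubsection{Test functions}

Let $K$ be a bounded function supported in the unit ball, with $\int K\pi=\pi(0)$ for every polynomial $\pi$ of degree less than $k$. Set $K_\rho=\rho^{-d}K(\cdot/\rho)$. For $1/n\leq\rho\leq r\leq\bar r$, we consider
\begin{equation}\label{eq:psi}
\psi=(K_\rho-K_{2\rho})(\cdot-x),\qquad\text{or, only if }\rho=r,\qquad\psi=K_\rho(\cdot-x).
\end{equation}
Given $p_1,p_2\in\calV_x$, define
\begin{equation}\label{eq:phi}
\varphi(\zeta,t)=\sum_l\frac{c_l}{m_lr}\,\I_{[0,m_lr]}(t)\;\psi\big(W_{g_l,t/m_l}^{-1}(\zeta)\big)\,\big|\det\nabla W_{g_l,t/m_l}^{-1}(\zeta)\big|.
\end{equation}

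\begin{proposition}\label{prop:bias}
The function $\varphi$ is supported in $D'\times[0,t_0]$, with $\int|\varphi|\leq C$ and $\sup|\varphi|\leq C/(r\rho^d)$. These two constants do not depend on $(\alpha,\beta)$. If $p_1=p^*$ or $p_2=p^*$, then
$$\Big|\iint\varphi a-\int\psi\lambda\Big|\leq C\,\omega(\rho,r),\qquad\omega(\rho,r)=\rho^\beta\min\Big(1,\frac{r^s}{\rho}\Big)^{\min(\beta,1)}.$$
\end{proposition}
\begin{proof}
The first assertions follow from \eqref{eq:phi}. A change of variables and \eqref{eq:thetaa} give
$$\int\psi\lambda-\iint\varphi a=\frac1r\int_0^r\int\psi(\xi)\,(\Theta a)(\xi,0)\,\ud\xi\,\ud\tau.$$
In the first case of \eqref{eq:psi}, $\psi$ annihilates polynomials of degree less than $k$. So $|\int\psi f|\leq C\rho^\gamma[f]_\gamma$ for $0<\gamma\leq k$. Lemma~\ref{lem:robust} then yields the bound $C\rho^\beta$. It also yields $C\rho^{\beta-1}r^s$ if $\beta>1$, and $Cr^{s\beta}$ if $\beta\leq1$. In the second case, the uniform bound of Lemma~\ref{lem:robust} equals $C\omega(r,r)$.
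\end{proof}

\subsection{Estimation of linear functionals of the hazard}\label{app:weights}

We estimate $\iint\varphi a$ by a weighted count of jumps, as in the Nelson--Aalen method. The weights must compensate for the unknown distribution of the $Z_i$, and they must not depend on the future. We combine a norming set argument, as in \cite{JSW99}, with a sequential correction of the residual, related to that of \cite{DMST18}.

Let $\calC\subset U$ be a cube of side $b$. Let $\Pi$ be the space of polynomials of degree less than $k$, with the uniform norm on $\calC$. Linear forms on $\Pi$ carry the dual norm. Set
$$\Omega_0=\big\{\#\{i<n-n_0:\ Z_i\in\calA\}\geq c_0(n-n_0)\big\},$$
so that $\P(\Omega_0^c)\leq C/n$.

\begin{lemma}\label{lem:weights}
Let $E_i\in\calF_{i+1}$ be events with $\P(E_i|\calF_i)\geq c_1>0$ on $\{Z_i\in\calC\}$. Let $m=\lfloor c_2nb^d\rfloor$, where $c_2>0$ is a small constant depending only on $c_1$, $k$ and the model constants, and suppose $m\geq1$. For every linear form $\ell$ on $\Pi$, one can compute $\calF_i$-measurable weights $w_i$, vanishing unless $Z_i\in\calC$, such that
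$$|w_i|\leq\frac{3\|\ell\|}{m},\qquad\sum_{i<n}|w_i|\I_{E_i}\leq6\|\ell\|,$$
and, on an event $\Omega$ that does not depend on $\ell$,
$$\Big\|\ell-\sum_{i<n}w_i\I_{E_i}\delta_{Z_i}\Big\|\leq2^{-m}\|\ell\|.$$
Moreover $\P(\Omega_0\setminus\Omega)\leq e^{-m}$, and for fixed $m$ the event $\Omega$ increases with the $E_i$.
\end{lemma}
\begin{proof}
Partition $\calC$ into $N$ congruent cubes $\calC_1,\dots,\calC_N$ with centers $z_\nu$. We choose $N=N(d,k)$ so that each $\pi\in\Pi$ oscillates by at most $\|\pi\|/3$ on each of them. Then $\|\pi\|\leq\frac32\max_\nu|\pi(z_\nu)|$. By the Hahn--Banach theorem, every form $\ell'$ can be written as $\sum_\nu q_\nu(\ell')\delta_{z_\nu}$ with $\sum_\nu|q_\nu(\ell')|\leq\frac32\|\ell'\|$. We take the solution of least Euclidean norm, which is measurable in $\ell'$. For arbitrary points $\zeta_\nu\in\calC_\nu$,
\begin{equation}\label{eq:half}
\Big\|\ell'-\sum_\nu q_\nu(\ell')\delta_{\zeta_\nu}\Big\|\leq\frac{\|\ell'\|}2.
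\end{equation}

Scan the indices $i=0,1,\dots$ in order. Select the first index for which $Z_i\in\calC_1$ and $E_i$ holds, then the next one for which $Z_i\in\calC_2$ and $E_i$ holds, and so on cyclically. A \emph{round} consists of $N$ selections. Let $\zeta_{j,\nu}\in\calC_\nu$ be the locations selected in round $j$. Starting from $\epsilon_0=0$, define for $1\leq j\leq2m$
$$\ell_j=\epsilon_{j-1}+\I_{\{j\leq m\}}\frac\ell m,\qquad\epsilon_j=\ell_j-\sum_\nu q_\nu(\ell_j)\delta_{\zeta_{j,\nu}}.$$
If the scan reaches $i$ while waiting for $\calC_\nu$ in round $j\leq2m$, set $w_i=q_\nu(\ell_j)\I_{\{Z_i\in\calC_\nu\}}$. After round $2m$, set $w_i=0$. These weights are $\calF_i$-measurable.

By \eqref{eq:half} and induction, $\|\epsilon_j\|\leq\|\ell\|/m$ and $\|\ell_j\|\leq2\|\ell\|/m$. This proves the first two bounds. Let $\Omega$ be the event that $2m$ rounds are completed with indices below $n$. On $\Omega$, the weighted sum is $\sum_j(\ell_j-\epsilon_j)=\ell-\epsilon_{2m}$, and $\|\epsilon_{2m}\|\leq2^{-m}\|\epsilon_m\|$. The event $\Omega$ says that a prescribed sequence of $2mN$ cubes is visited along a subsequence of the indices $i<n$ at which $E_i$ holds. So it increases with the $E_i$.

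It remains to bound its probability. Let $\iota_1$ be the first visit of the chain to $\calA$, and let $\iota_{j+1}$ be the first visit strictly after $\iota_j+n_0$. On $\Omega_0$, at least $n'=\lfloor c_0(n-n_0)/(n_0+1)\rfloor$ of these times are below $n-n_0$. Call $j$ a success if $Z_{\iota_j+n_0}$ lies in the cube awaited when the scan reaches $\iota_j$ and $E_{\iota_j+n_0}$ holds. We also count $\iota_j=\infty$ as a success.

This event is $\calF_{\iota_{j+1}}$-measurable, and its conditional probability given $\calF_{\iota_j}$ is at least $p_0=c_0c_1b^d/N$. The number of successes among the first $n'$ thus dominates a binomial variable with parameters $(n',p_0)$. A success with finite $\iota_j$ forces at least one selection among $\iota_j,\dots,\iota_j+n_0$. Choose $c_2$ so that $n'p_0\geq8Nm$. Chernoff's bound gives $\P(\Omega_0\setminus\Omega)\leq e^{-n'p_0/8}\leq e^{-m}$.
\end{proof}

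Set $b_n=(\log^2n/n)^{1/d}$.

\begin{proposition}\label{prop:NA}
Suppose that Assumptions~\ref{ass:rec} and \eqref{eq:areg} hold, with $\beta\leq k$, and let $C_1>0$. There is an event $\Omega_n$, with $\P(\Omega_n^c)\leq C/n$, with the following property. For every bounded Borel function $\varphi$ supported in $D'\times[0,t_0]$ with $\int|\varphi|\leq C_1$, there are a statistic $\widehat I(\varphi)$ and a random variable $M(\varphi)$ such that
$$\Big|\widehat I(\varphi)-\iint\varphi a-M(\varphi)\Big|\leq Cb_n^\beta\qquad\text{on }\Omega_n.$$
For all $q>0$ and all $v>0$ with $v\geq\sup|\varphi|\,\log n/n$,
$$\P\big(|M(\varphi)|>C_q(\sqrt v+v)\big)\leq2n^{-q}.$$
Neither $\widehat I$ nor $C_q$ depends on $(\alpha,\beta)$.
\end{proposition}
\begin{proof}
Partition $D'$ into congruent cubes of side comparable to $b_n$. For each cube $\calC$ and each $t\in[0,t_0]$, apply Lemma~\ref{lem:weights} with
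$$E_i=\{S_{i+1}\geq t\},\qquad c_1=e^{-Lt_0},\qquad\ell(\pi)=\int_{\calC}\varphi(\xi,t)\pi(\xi)\,\ud\xi.$$
Here $m$ is of order $\log^2n$ and $\|\ell\|\leq\int_\calC|\varphi(\xi,t)|\,\ud\xi$. Let $w_i(t)$ be the weight obtained from the cube containing $Z_i$. It is zero if $Z_i\notin D'$ or $t>t_0$. Define
$$\widehat I(\varphi)=\sum_{i<n}w_i(S_{i+1}),\qquad M(\varphi)=\widehat I(\varphi)-\sum_{i<n}\int_0^{S_{i+1}}w_i(t)a(Z_i,t)\,\ud t.$$

\textbf{Remainder term.} Let $\Omega_n$ be the intersection over all cubes of the events $\Omega$ for $t=t_0$. Then $\P(\Omega_n^c)\leq C/n+Cne^{-m}\leq C/n$. By monotonicity, the conclusion of Lemma~\ref{lem:weights} holds on $\Omega_n$ for all $t\leq t_0$. On each cube, $a(\cdot,t)$ is within $Cb_n^\beta$ of a polynomial of $\Pi$. Therefore
$$\Big|\sum_{i<n:\,Z_i\in\calC}w_i(t)\I_{\{S_{i+1}\geq t\}}a(Z_i,t)-\int_\calC\varphi a\,\ud\xi\Big|\leq C(b_n^\beta+2^{-m})\int_\calC|\varphi|\,\ud\xi.$$
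Summing over $\calC$ and integrating in $t$ proves the first assertion.

\textbf{Martingale term.} Lemma~\ref{lem:weights} gives the deterministic bounds
$$|w_i(t)|\leq\bar w:=\frac{Cv}{\log n},\qquad\sum_{i<n}\int_0^{S_{i+1}}w_i(t)^2a(Z_i,t)\,\ud t\leq6LC_1\bar w.$$
Write $a_i=a(Z_i,\cdot)$. By \eqref{eq:hazard}, for every real $u$,
\begin{align*}
&\E\Big[\exp\Big(uw_i(S_{i+1})-\int_0^{S_{i+1}}(e^{uw_i}-1)a_i\Big)\,\Big|\,\calF_i\Big]\\
&\qquad=\int_0^\infty a_i(t)e^{uw_i(t)}\exp\Big(-\int_0^ta_ie^{uw_i}\Big)\ud t\leq1.
\end{align*}
Since $e^y-1-y\leq y^2$ for $|y|\leq1$, we get $\E e^{uM(\varphi)}\leq\exp(6LC_1\bar wu^2)$ for $|u|\leq1/\bar w$. Markov's inequality with $u=\pm\min(1,\sqrt{\bar w\log n})/\bar w$ gives the second assertion.
\end{proof}

\begin{remark}\label{rem:known}
If $\Phi$ is known, take $\varphi(\xi,t)=t_1^{-1}\I_{[0,t_1]}(t)K_h(\Phi_t(\xi)-x)|\det\nabla\Phi_t(\xi)|$, with a small constant $t_1$. Then $\iint\varphi a=\int K_h(y-x)\lambda(y)\,\ud y$ and $\sup|\varphi|\leq Ch^{-d}$. Proposition~\ref{prop:NA}, applied on a grid of points $x$ of mesh $1/n$, gives the uniform rate $(\log n/n)^{\beta/(2\beta+d)}$.
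\end{remark}

\subsection{Upper bound}\label{app:upper}

\subsubsection{A selection rule}

We use the following form of Lepski's method \cite{L90}. Let $y_0,\dots,y_J$ be real numbers, and let $\sigma_0\geq\dots\geq\sigma_J>0$ satisfy $\sigma_j\leq q\sigma_{j+1}$ for some $q\geq1$. If $|y_j|\leq2\sigma_j$ for all $j$, set $\widehat y=0$. Otherwise set $\widehat y=y_{\hat\jmath}$, where $\hat\jmath$ is the largest $j$ such that $|y_j-y_i|\leq4\sigma_i$ for all $i\leq j$.

\begin{lemma}\label{lem:lepski}
If $|y_j-\theta|\leq\sigma_j+\omega_j$ for all $j$, with $0\leq\omega_0\leq\dots\leq\omega_J$, then
$$|\widehat y-\theta|\leq6q\min\Big\{\min_j(\sigma_j+\omega_j),\ |\theta|+2\omega_J\Big\}.$$
\end{lemma}
\begin{proof}
In the first case of the rule, the error is $|\theta|$, and $|\theta|\leq3\sigma_j+\omega_j$ for every $j$. In the second case, some $j$ has $\sigma_j<|\theta|+\omega_j$. It is then enough to prove the bound by $6q\min_j(\sigma_j+\omega_j)$.

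If $\omega_0>\sigma_0$, the error is at most $5\sigma_0+\omega_0\leq6\omega_0$. Otherwise, let $j^*$ be the largest index with $\omega_{j^*}\leq\sigma_{j^*}$. Then $\hat\jmath\geq j^*$, and the error is at most $6\sigma_{j^*}$. Finally, $\sigma_{j^*}\leq\sigma_j$ for $j\leq j^*$, and $\sigma_{j^*}\leq q\sigma_{j^*+1}\leq q\omega_j$ for $j>j^*$.
\end{proof}

\subsubsection{Construction of the estimator}

Let $\calH_n$ be the set of powers of 2 in $[1/n,\bar r]$. We define $\widehat\lambda_n$ at the points $x$ of a grid of mesh $1/n$ in $D$, and extend it by the value at a nearest grid point.

Consider all functions \eqref{eq:phi} with $x$ in the grid, $\rho\leq r$ in $\calH_n$, and $p_1,p_2\in\calV_x$. Their number is polynomial in $n$. By Propositions~\ref{prop:bias} and \ref{prop:NA}, there is a constant $C_2$, independent of $(\alpha,\beta)$, with the following property. With probability at least $1-C/n$, the event $\Omega_n$ holds and all these functions satisfy $|M(\varphi)|\leq\sigma(\rho,r)/3$, where
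$$\sigma(\rho,r)=C_2\Big(\sqrt{\frac{\log n}{nr\rho^d}}+\frac{\log n}{nr\rho^d}\Big).$$
All the bounds below hold on this event.

\textbf{Step 1: elimination of the flow.} Fix $x$, $\psi$ and $r$ as in \eqref{eq:psi}. The statistics $\widehat I(\varphi)$ form a square array indexed by $(p_1,p_2)$. Choose a row of least range, the range being the largest entry minus the smallest. Let $y(\psi,r)$ be the diagonal entry of this row.

Every entry in row $p^*$ or column $p^*$ is within
$$\varepsilon=\sigma(\rho,r)/3+C\big(\omega(\rho,r)+b_n^\beta\big)$$
of $\int\psi\lambda$. The chosen row therefore has range at most $2\varepsilon$, and it contains an entry of column $p^*$. Hence
\begin{equation}\label{eq:step1}
\Big|y(\psi,r)-\int\psi\lambda\Big|\leq\sigma(\rho,r)+C\big(\omega(\rho,r)+b_n^\beta\big).
\end{equation}

\textbf{Step 2: choice of the time window.} For $\rho\in\calH_n$, let $\psi=(K_\rho-K_{2\rho})(\cdot-x)$ and $\theta_\rho=\int\psi\lambda$. Apply the selection rule to the values $y(\psi,r)$, with levels $\sigma(\rho,r)$, as $r\geq\rho$ increases through $\calH_n$. Call the result $\widehat\theta_\rho$. We have $|\theta_\rho|\leq C\rho^\beta$, and $\omega(\rho,r)$ is non-decreasing in $r$ and at most $\rho^\beta$. Lemma~\ref{lem:lepski} and \eqref{eq:step1} give
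$$|\widehat\theta_\rho-\theta_\rho|\leq C(\varepsilon_\rho+b_n^\beta),\qquad\varepsilon_\rho=\min\Big\{\rho^\beta,\ \min_{r\in\calH_n,\,r\geq\rho}\big(\sigma(\rho,r)+\omega(\rho,r)\big)\Big\}.$$

\textbf{Step 3: choice of the coarsest scale.} For $\rho\in\calH_n$, set
$$y_\rho=y\big(K_\rho(\cdot-x),\rho\big)+\sum_{\rho'\in\calH_n,\,\rho'<\rho}\widehat\theta_{\rho'}.$$
The corresponding kernels telescope to the kernel at scale $\min\calH_n\leq2/n$, whose bias is at most $Cn^{-\beta}\leq Cb_n^\beta$. Thus $|y_\rho-\lambda(x)|$ is at most $\sigma(\rho,\rho)$ plus
$$C\Big(\omega(\rho,\rho)+\sum_{\rho'<\rho}\varepsilon_{\rho'}+b_n^\beta\log n\Big),$$
and the latter is non-decreasing in $\rho$. We define $\widehat\lambda_n(x)$ by applying the selection rule to the $y_\rho$, with levels $\sigma(\rho,\rho)$, and truncating to $[0,L]$. By Lemma~\ref{lem:lepski}, for every $\rho\in\calH_n$,
\begin{equation}\label{eq:oracle}
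|\widehat\lambda_n(x)-\lambda(x)|\leq C\Big(\sigma(\rho,\rho)+\omega(\rho,\rho)+\sum_{\rho'<\rho}\varepsilon_{\rho'}+b_n^\beta\log n\Big).
\end{equation}

\subsubsection{Computation of the rate}

Let $h\in\calH_n$ be within a factor 2 of $(\log n/n)^{1/(2\beta+d+1/s)}$. Fix $\vartheta$ with $(\beta-1)_+/s<\vartheta<1$. Put $\rho_j=2^jh$, and let $r_j$ be the smallest power of 2 that is at least $h^{1/s}2^{-j\vartheta}$. Let $J\geq0$ be the largest index with $\rho_J\leq r_J$. Then $r_J\leq2r_{J+1}\leq2\rho_J$. For $0\leq j\leq J$ and large $n$, both $\rho_j$ and $r_j$ belong to $\calH_n$, and
$$\sigma(\rho_j,r_j)\leq Ch^\beta2^{-j(d-\vartheta)/2},\qquad
\omega(\rho_j,r_j)\leq Ch^\beta\times\begin{cases}2^{-js\vartheta\beta}&\text{if }\beta\leq1,\\2^{-j(s\vartheta-\beta+1)}&\text{if }\beta>1.\end{cases}$$
Both sequences of bounds decrease geometrically.

Take $\rho=\rho_J$ in \eqref{eq:oracle}. The first two terms and the scales $h\leq\rho'<\rho_J$ contribute $O(h^\beta)$. The scales $\rho'<h$ contribute at most $\sum_{\rho'<h}(\rho')^\beta=O(h^\beta)$. The term $b_n^\beta\log n$ is $o(h^\beta)$. So are the discretization error $Cn^{-\min(\beta,1)}$ and the contribution $CL/n$ of the exceptional event. This proves Theorem~\ref{thm:upper}.\qed

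\subsection{Lower bound}\label{app:lower}

We use two standard facts \cite[Theorems 2.2 and 2.5]{T09}. Consider models $\P_0,\dots,\P_J$ whose parameters are at mutual distance at least $\varepsilon$. The minimax risk is at least $c\varepsilon$ in each of the following cases:
\begin{itemize}
\item $J=1$, and one of the two Kullback--Leibler divergences is bounded by a constant;
\item $J\geq2$, and $\mathrm{KL}(\P_j\|\P_0)\leq(\log J)/10$ for all $j$.
\end{itemize}
Also, for two laws on $\R_+$ with hazards $a',a''\in[1,2]$, the divergence of the first from the second is
\begin{equation}\label{eq:KL}
\int_0^\infty\Big(a'\log\frac{a'}{a''}-a'+a''\Big)(t)\,e^{-\int_0^ta'}\,\ud t\leq\int_0^\infty(a'-a'')^2\,\ud t.
\end{equation}

\textbf{The models.} Let $\chi:\R^d\to[0,1]$ be smooth, supported in the open unit ball, and equal to 1 on the ball of radius $1/2$. Let $\eta\leq1/4$ be a small constant, let $r$ be small, and put $h=\eta r^s$. Let $e_1$ be the first coordinate vector. Choose $x_1,\dots,x_J\in D$ whose projections on $e_1^\perp$ are at mutual distance at least $3r$. Define
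$$\lambda_0(y)=1+\eta h^\beta\sum_{j=1}^J\chi\Big(\frac{y-x_j}h\Big),\qquad\Phi^0_t(y)=y+te_1,$$
and, for $1\leq j\leq J$,
$$g_j(y)=y+h\chi\Big(\frac{y-x_j}r\Big)e_1,\qquad\lambda_j=\lambda_0\circ g_j,\qquad\Phi^j_t=g_j^{-1}\circ\Phi_t^0\circ g_j.$$
In every model, $Z_0$ is uniform on $U$, and so is $Q(\cdot|y)$ for all $y$. Assumptions~\ref{ass:rec} hold with $\calA=U$, and the pairs $(Z_i,S_{i+1})$ are independent and identically distributed.

We check Assumptions~\ref{ass:local}. The matrix $\nabla g_j$ differs from the identity by at most $C\eta$. For small $\eta$, the map $g_j$ is therefore a diffeomorphism and $\Phi^j_t$ is 2-Lipschitz. The vector field of $\Phi^j$ is
$$\Delta_j(y)=\frac{e_1}{1+\eta r^\alpha(\partial_1\chi)((y-x_j)/r)},$$
so $\|\Delta_j\|_\alpha\leq2$ for small $\eta$. The map $g_j$ is the translation by $he_1$ on the ball of radius $2h$ around $x_j$, and it is the identity near the other bumps. Thus $\lambda_j$ is obtained from $\lambda_0$ by translating the $j$th bump by $-he_1$. Hence $\|\lambda_j\|_\beta\leq2$ for small $\eta$. Moreover,
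\begin{equation}\label{eq:sep}
\lambda_j(x_j)=1,\qquad\lambda_i(x_j)=1+\eta h^\beta\quad\text{for }0\leq i\leq J,\ i\neq j.
\end{equation}

\textbf{The divergences.} The hazard of model $j$ is $a_j(\xi,t)=\lambda_0(g_j(\xi)+te_1)$. It differs from $a_0$ by at most $\eta h^\beta$. A difference can occur only if $|\xi-x_j|<r$ and the line $\xi+\R e_1$ passes within $h$ of $x_j$. Such points $\xi$ have total volume at most $Crh^{d-1}$. For each of them, the times concerned have total length at most $4h$. By \eqref{eq:KL},
$$\mathrm{KL}(\P_j\|\P_0)\leq Cnrh^{2\beta+d}\leq Cnh^{2\beta+d_\alpha}.$$

For the pointwise bound, take $J=1$, $x_1=x$ and $h=n^{-1/(2\beta+d_\alpha)}$. If $d\geq2$, we can take $J\geq cr^{-(d-1)}$. With $h=\eta'(\log n/n)^{1/(2\beta+d_\alpha)}$, we then have $\log J\geq c\log n$ for large $n$, uniformly in $\eta'\leq1$. The divergences are at most $(\log J)/10$ if $\eta'$ is small. In both cases \eqref{eq:sep} gives a risk of at least $ch^\beta$. This proves Theorem~\ref{thm:lower}.\qed

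\section{Proof for growth-fragmentation processes}\label{app:gf}

We shall use the identity
\begin{equation}\label{eq:exp}
2\beta+d_{\alpha,\beta}=\max\big\{2\beta+1,\ \min(2\beta+1,2)+1/s\big\}.
\end{equation}

\subsection{Upper bound}

For $\beta\leq1/2$, the bound follows from Theorem~\ref{thm:upper}. Let $1/2<\beta\leq s$, and fix an integer $k\geq s$.

For $x\in U$, let $H(x)$ be the time that the flow takes to go from $x$ to $u_1$. The speed lies in $[1/L,L]$, so $H$ is bi-Lipschitz. If $\alpha>0$, then $H'=-1/\Delta$. In all cases $H$ and its inverse are bounded in $\|\cdot\|_s$. Therefore $\Lambda=\lambda\circ H^{-1}$ is bounded in $\|\cdot\|_\beta$, and
$$a(\xi,t)=\Lambda(H(\xi)-t)\qquad\text{on }D'\times[-t_0,t_0].$$
In particular, \eqref{eq:areg} holds. We estimate $H$ from the first half of the sample, and $\lambda$ from the second half.

\subsubsection{Estimation of the travel times}

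Let $E_i=\{Z_{i+1}\geq u_1\}$ and suppose $Z_i\in U$. Since jumps go downwards, $E_i$ implies that the process has reached $u_1$ before jumping. By \eqref{eq:hazard} and the group property, the conditional law of $S_{i+1}-H(Z_i)$ given $\calF_i$ and $E_i$ is a fixed law $\nu$. It is the law of $S_1$ given $Z_0=u_1$ and $Z_1\geq u_1$. By Assumptions~\ref{ass:gf}, $\int e^{c_0y}\nu(\ud y)\leq c_0^{-2}$. Let $\bar\nu$ be the mean of $\nu$, and put $\epsilon_i=S_{i+1}-H(Z_i)-\bar\nu$.

Let $b=(\log n/n)^{1/(2s+1)}$. For $x$ in a grid of mesh $1/n$ in $D'$, apply Lemma~\ref{lem:weights} to the first half of the sample. We use these events $E_i$, the interval $\calC$ of length $b$ centered at $x$, and $\ell=\delta_x$. Here $m$ is of order $nb$. Set $\widehat H(x)=\sum_iw_i\I_{E_i}S_{i+1}$. On the event $\Omega$, Taylor's formula gives
$$\widehat H(x)=H(x)+\bar\nu+O(b^s+2^{-m})+\sum_iw_i\I_{E_i}\epsilon_i.$$
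If $|uw_i|\leq c_0/2$, then $\E[e^{uw_i\epsilon_i}|\calF_i,E_i]\leq e^{Cu^2w_i^2}$. So the exponential of $\sum_i\I_{E_i}(uw_i\epsilon_i-Cu^2w_i^2)$ has expectation at most 1. We have $|w_i|\leq3/m$ and $\sum_iw_i^2\I_{E_i}\leq18/m$, so we may take $u=\pm\sqrt{m\log n}$. Markov's inequality and a union bound show that the noise terms are $O(\sqrt{\log n/m})=O(b^s)$ on the whole grid, with probability at least $1-C/n$. Extending $\widehat H$ by nearest grid points, we obtain with probability at least $1-C/n$
\begin{equation}\label{eq:Hhat}
\sup_{D'}\big|\widehat H-H-\bar\nu\big|\leq Cb^s.
\end{equation}

\subsubsection{Estimation of the jump rate}

Fix $\eta>0$ such that $2\eta L<t_0$ and $[x-2\eta,x]\subset D'$ for all $x\in D$. Let $h=(\log n/n)^{1/(2\beta+1)}$ and
$$\varphi_x(\xi,t)=\frac1\eta\,\I_{[x-2\eta,x-\eta]}(\xi)\,\I_{[0,t_0]}(t)\,K_h\big(\widehat H(\xi)-\widehat H(x)-t\big).$$
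Then $\int|\varphi_x|\leq C$ and $\sup|\varphi_x|\leq C/h$. For the values of $\xi$ involved, $H(\xi)-H(x)\in[\eta/L,2\eta L]$. So, under \eqref{eq:Hhat} and for large $n$, the restriction to $[0,t_0]$ has no effect, and
$$\iint\varphi_xa=\lambda(x)+O\big(h^\beta+b^{s\min(\beta,1)}\big).$$

We estimate $\lambda(x)$ by $\widehat I(\varphi_x)$, computed from the second half of the sample, for $x$ in a grid of mesh $1/n$. We extend and truncate as before. Proposition~\ref{prop:NA} applies. Indeed, Assumptions~\ref{ass:rec} cover every window of indices, the weights remain $\calF_i$-measurable, and $\Omega_n$ does not depend on $\varphi_x$. The uniform risk is therefore at most
$$C\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}+C\Big(\frac{\log n}n\Big)^{\min(\beta,1)/(2+1/s)}.$$
For $1/2<\beta\leq1$, this is the claimed bound by \eqref{eq:exp}. For $1<\beta\leq s$, the first term dominates and $d_{\alpha,\beta}=1$.

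\subsection{Lower bound}

Let $\nu_0$ and $\nu_1$ be the uniform laws on $(u_0-1,u_0)$ and $(u_0,u_1+1)$, and let
$$\pi(y)=\tfrac12\min\big(1,(y-u_1-1)_+\big)^2.$$
For $y\geq u_0$, set $Q(\cdot|y)=(1-\pi(y))\nu_0+\pi(y)\nu_1$. For $u_0-1<y<u_0$, let $Q(\cdot|y)$ be uniform on $(u_0-1,y)$. Lower states are never visited, and any downward kernel can be used there. Let $Z_0$ be uniform on $U$.

We combine this kernel with the flows and jump rates of Appendix~\ref{app:lower}, for $J=1$ and $x_1=x$. All jumps go downwards, and the chain stays in $\calA=(u_0-1,u_1+1)$. Speeds lie in $[1/2,2]$ and jump rates in $[1,2]$. From any point of $\calA$, the process reaches $u_1+2$ before jumping with probability bounded below in terms of $U$ only. Hence $P(\cdot|z)\geq c\nu_1$ on $\calA$, and the models belong to $\calG(\alpha,\beta)$ when $c_0$ is small enough. The same holds for the model with flow $\Phi^0$ and constant jump rate 1.

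\textbf{First pair of models.} Compare the jump rates $1$ and $\lambda_0$, both with flow $\Phi^0$. They differ by $\eta h^\beta$ at $x$. By the chain rule and \eqref{eq:KL}, the divergence is at most $Cnh^{2\beta+1}$. This gives the lower bound $cn^{-\beta/(2\beta+1)}$.

\textbf{Second pair of models.} Compare $(\lambda_0,\Phi^0)$ and $(\lambda_1,\Phi^1)$. The kernel $Q$ is constant on $U$, and $g_1$ is a bijection that is the identity outside $U$. So $Q(\cdot|g_1^{-1}(y))=Q(\cdot|y)$ for all $y$. The law of $(S_1,Z_1)$ from $\xi$ in model 1 is thus its law from $g_1(\xi)$ in model 0. The one-step laws coincide unless $|\xi-x|<r$, and we always have $0\leq g_1(\xi)-\xi\leq h$.

The function $\sqrt\pi$ is non-decreasing and Lipschitz, and $\pi\leq1/2$. For $u_0\leq y\leq y'\leq y+h$, it follows that
$$\mathrm{KL}\big(Q(\cdot|y)\,\big\|\,Q(\cdot|y')\big)\leq\frac{(\pi(y')-\pi(y))^2}{\pi(y')(1-\pi(y'))}\leq8\Big(\sqrt{\pi(y')}-\sqrt{\pi(y)}\Big)^2\leq Ch^2,$$
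where the divergence is zero if $\pi(y')=0$. Moreover, $\P_0(|Z_i-x|<r)\leq Cr$ for every $i$. The chain rule and \eqref{eq:KL} give
$$\mathrm{KL}(\P_0\|\P_1)\leq Cnr\big(h^{2\beta+1}+h^2\big)\leq Cnh^{\min(2\beta+1,2)+1/s}.$$
With \eqref{eq:sep}, this yields the lower bound $cn^{-\beta/(\min(2\beta+1,2)+1/s)}$. Taking the larger of the two bounds and using \eqref{eq:exp} completes the proof of Theorem~\ref{thm:gf}.\qed

\end{document}
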